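# ON THE MAPPINGS THAT ARE BREGMAN DEMIGENERALIZED FOR SOME LEGENDRE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class of $(\eta,0)$-Bregman demigeneralized mappings is defined relative to a Legendre function fixed in advance. We ask which mappings belong to it for *some* such function. Let $T$ be a compact mapping on a bounded closed convex subset of a superreflexive space, differentiable at its unique fixed point $q$, which is an interior point. If the spectral radius of $T'(q)$ is not $1$, then $T$ is demigeneralized for some function and some $\eta<0$ if and only if every sequence $x_{n+1}=\gamma_nq+(1-\gamma_n)Tx_n$, $\gamma_n\in[0,1]$, in the domain converges to $q$. If $T'(q)$ has no eigenvalue in $[1,\infty)$, the criterion for every $\eta\in(0,1)$ is the Leray–Schauder condition. The main tool is a description of the uniform limits of Bregman distances to a point. In dimension at least two, distinct values $\eta\le0$ give distinct classes. For smooth finite-dimensional mappings with a normally attracting subspace of fixed points, the local existence of a smooth function with positive definite Hessian is equivalent to an integrability condition.

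**Keywords.** Bregman demigeneralized mapping, Legendre function, Converse fixed point theorem, Halpern iteration, Leray–Schauder condition, Superreflexive Banach space.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 52A41, 46B20, 37B25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $T:C\to E$ have fixed point set $F(T)\ne\emptyset$. The convergence of an iterative method for $T$ is usually proved by exhibiting a quantity that decreases along the iterates. Outside Hilbert spaces a standard choice is the Bregman distance [7]
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$$
of a Legendre function $f$; see [15, 17].

For $\eta<1$, the mapping $T$ is called *$(\eta,0)$-Bregman demigeneralized* with respect to $f$ if
$$\langle\nabla f(x)-\nabla f(Tx),\,x-q\rangle\ge(1-\eta)D_f(x,Tx),\qquad x\in C,\ q\in F(T);\tag{1.1}$$
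see [2]. The value $\eta=0$ gives the quasi-Bregman nonexpansive mappings. Ezugorie [12] studies a double inertial method with a Halpern anchor [13] for finding a fixed point of such a mapping, with $\eta\le0$, that also solves a monotone variational inequality. He presents the Bregman setting as an enlargement of the norm setting. In that work, as in [2, 15, 18], $f$ is given and $T$ is assumed to be compatible with it.

However, $f$ is not part of the fixed point problem. Let $\mathcal F$ be the class of functions admitted in [12], recalled in Section 2, and put
$$\mathcal D_\eta=\{T:\ T\text{ satisfies (1.1) for some }f\in\mathcal F\},\qquad \mathcal D_-=\bigcup_{\eta<0}\mathcal D_\eta .$$
We consider the following question.

*Which mappings belong to $\mathcal D_\eta$, and does $\eta$ measure a property of $T$ or only of the choice of $f$?*

For the contraction principle, the corresponding question was answered by Bessaga [5] and Meyers [16], and quantitatively by Daskalakis, Tzamos and Zampetakis [10]. They construct metrics, which need not respect the linear structure. Jongeneel and Schwan [14] give necessary conditions for a vector field to have a convex Lyapunov function; in particular, the field cannot point radially outward. None of these results produces a Bregman distance, and we know of no converse theorem for (1.1).

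Suppose that $F(T)=\{q\}$. An *anchored orbit* is a sequence $\{x_n\}\subset C$ with
$$x_{n+1}=\gamma_nq+(1-\gamma_n)Tx_n,\qquad \gamma_n\in[0,1]\ \text{arbitrary}.\tag{1.2}$$
We prove that a compact mapping on a bounded set belongs to $\mathcal D_-$ if and only if it does so near $q$ and all its anchored orbits converge to $q$ (Theorem 3.4, which also covers noncompact well-posed problems). The local condition disappears if $q$ is interior and $T'(q)$ exists and has spectral radius different from $1$ (Corollary 3.5). Under a similar spectral assumption, the classes with $0<\eta<1$ coincide and are described by the Leray–Schauder condition (Theorem 3.7). In contrast, the classes with $\eta\le0$ are all different in dimension at least two (Theorem 3.8). Nonisolated fixed points bring a new obstruction, which we identify locally in the smooth finite-dimensional case (Theorem 3.9 and Example 3.10).

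Section 2 collects the tools, Section 3 contains the main results, and Section 4 discusses their scope.

## 2. Preliminaries

Throughout, $E$ is superreflexive. By [11, 3], we may assume that its norm is uniformly convex and uniformly smooth. We write $B_r$ for the closed ball of radius $r$ about $0$, $[x,y]$ for a segment, $\delta$ for the modulus of convexity, and $j(u)$ for the norming functional of a unit vector $u$. Since $\langle j(u),u+v\rangle\le\|u+v\|$,
$$1-\langle j(u),v\rangle\ge2\delta(\|u-v\|),\qquad \|u\|=\|v\|=1.\tag{2.1}$$

Let $\mathcal S$ be the set of convex functions $h:E\to\mathbb R$ that are bounded and uniformly Fréchet differentiable on bounded sets. Let $\mathcal F$ consist of those $f\in\mathcal S$ that are strongly coercive, in the usual sense that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and totally convex on bounded sets. The last condition means that, for bounded sequences,
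$$D_f(x_n,y_n)\to0\ \Longrightarrow\ \|x_n-y_n\|\to0.\tag{2.2}$$
This is condition (C1) of [12]. Such functions exist only on superreflexive spaces (cf. [6]), so our assumption on $E$ loses nothing. Clearly $\mathcal S+\mathcal F\subset\mathcal F$.

**Lemma 2.1.** (See [4, 17, 19].) *The gradient of each $h\in\mathcal S$ is bounded and uniformly continuous on bounded sets. Each $f\in\mathcal F$ is a Legendre function, and $\nabla f:E\to E^*$ is a bijection with inverse $\nabla f^*$. For every $p>1$, $\|\cdot\|^p\in\mathcal F$.*

The distance $D_h$ is linear in $h$ and does not change when an affine function is added to $h$. We call $h$ *normalized* if $h(0)=0$ and $\nabla h(0)=0$; then $h\ge0$. For normalized $h$ put
$$V_h(x)=D_h(0,x)=\langle\nabla h(x),x\rangle-h(x)=h^*(\nabla h(x)).$$
If $h\in\mathcal S$, then $V_h$ is bounded and uniformly continuous on bounded sets. The three-point identity gives
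$$V_h(x)-V_h(y)=\langle\nabla h(x)-\nabla h(y),x\rangle-D_h(x,y).\tag{2.3}$$
When $F(T)=\{q\}$, we translate $q$ to $0$ and normalize $f$. Then (1.1) becomes
$$V_f(Tx)\le V_f(x)+\eta D_f(x,Tx),\qquad x\in C.\tag{2.4}$$

**Lemma 2.2.** *Let $h\in\mathcal S$ be normalized, $x\in E$, $0\le t<1$ and $\tau>0$. Then*
$$V_h(x)-V_h(tx)=\frac{tD_h(x,tx)+D_h(tx,x)}{1-t}\ge0,\tag{2.5}$$
$$\frac{(1-\tau)h(x)-h((1-\tau)x)}{\tau}\le V_h(x)\le\frac{h((1+\tau)x)-(1+\tau)h(x)}{\tau}.\tag{2.6}$$
*If $h\in\mathcal F$, then $\inf_{\|x\|\ge\rho}V_h(x)>0$ for every $\rho>0$.*

*Proof.* Identity (2.5) follows from (2.3) and
$$(1-t)\langle\nabla h(x)-\nabla h(tx),x\rangle=D_h(x,tx)+D_h(tx,x).$$
The gradient inequality at $x$, evaluated at $(1\pm\tau)x$, gives (2.6). The last claim follows from (2.2) on the sphere of radius $\rho$, together with (2.5). □

We use the following test. Let $h$ be convex and bounded on bounded sets, and suppose that there are $\xi_x\in E^*$ with
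$$h(x+w)\le h(x)+\langle\xi_x,w\rangle+o(\|w\|)\quad\text{uniformly for }x\text{ in bounded sets}.\tag{2.7}$$
Then $h\in\mathcal S$ and $\nabla h(x)=\xi_x$, because $h(x+w)\ge2h(x)-h(x-w)$ supplies the opposite estimate.

**Lemma 2.3.** *If $k:E\to[0,\infty)$ is convex and Lipschitz and $\sigma>0$, there is $h\in\mathcal S$ with $0\le h\le k\le h+\sigma$.*

*Proof.* Take the Moreau envelope $h(x)=\min_z\{k(z)+m\|x-z\|^2\}$. It is convex and $0\le h\le k$. If $\ell$ is a Lipschitz constant of $k$, then $k-h\le\ell^2/(4m)$, and a minimizer $z$ satisfies $\|x-z\|\le\ell/m$. The bound $h(x+w)\le k(z)+m\|x+w-z\|^2$ gives (2.7). It remains to take $m$ large. □

**Lemma 2.4.** *Let $g\in\mathcal F$ be normalized and let $c>0$. There is a normalized $g_c\in\mathcal S$ with $V_{g_c}=\min\{V_g,c\}$, such that $g_c=g$ and $\nabla g_c=\nabla g$ on $\{V_g\le c\}$.*

*Proof.* Put
$$g_c(x)=\inf_{s\ge1}\{s\,g(x/s)+(s-1)c\}.$$
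The expression in braces is jointly convex in $(x,s)$. Hence $g_c$ is convex, and $0\le g_c\le g$. The derivative of this expression in $s$ is $c-V_g(x/s)$. So the infimum is attained at $s=1$ if $V_g(x)\le c$, and otherwise at an $s>1$ with $V_g(x/s)=c$. For this $s$,
$$g_c(x+w)\le g_c(x)+\langle\nabla g(x/s),w\rangle+sD_g\big((x+w)/s,\,x/s\big).$$
Since $s\ge1$, Lemma 2.1 shows that the last term is $o(\|w\|)$ uniformly for bounded $x$. By (2.7), $g_c\in\mathcal S$ and $\nabla g_c(x)=\nabla g(x/s)$. Finally,
$$V_{g_c}(x)=sV_g(x/s)-(s-1)c=\min\{V_g(x),c\}.\qquad\square$$

## 3. Main Results

Each result below specifies which of the following conditions it uses.

**Assumption 3.1.**

- (A1) $C$ is a bounded closed convex subset of the superreflexive space $E$.
- (A2) $T:C\to E$ has bounded range and exactly one fixed point $q$.
- (A3) $T$ is compact, that is, $T$ is continuous and $T(C)$ is relatively compact.
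- (A4) $q\in\operatorname{int}C$, and $T$ is Fréchet differentiable at $q$.

We call $T$ *well posed* if $x_n-Tx_n\to0$ implies $x_n\to q$. We also use a uniform version of the convergence of anchored orbits. Put $K_\rho=\{x\in C:\|x-q\|\ge\rho\}$.

- **(U)** For every $\rho>0$ there are $N\ge2$ and $\varepsilon>0$ such that no points $x_1,\dots,x_N\in K_\rho$ satisfy $\operatorname{dist}(x_{i+1},[q,Tx_i])\le\varepsilon$ for all $i<N$.

**Remark 3.2.**

(a) Conditions (A1)–(A3) imply well-posedness, which implies the demiclosedness required in [12]. Under (A3) and (A4), the operator $T'(q)$ is compact, being the derivative of a compact mapping.

(b) Three classical ideas enter the proofs. Building a convex function from prescribed affine pieces goes back to Afriat [1]. Using uniform convexity to approximate a general function by means of convex ones is in the spirit of Cepedello Boiso [8]. Lyapunov functions defined through approximate chains come from Conley's theory [9].

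Our first theorem shows that, up to uniform approximation, convexity of $f$ imposes no condition on $D_f(0,\cdot)$ beyond monotonicity along rays.

**Theorem 3.3.** *A function $W:B_R\to\mathbb R$ is a uniform limit of functions $D_f(0,\cdot)$ with $f\in\mathcal F$ if and only if it is uniformly continuous, $W(0)=0$, and*
$$W(tx)\le W(x),\qquad x\in B_R,\ 0\le t\le1.$$
*In that case $W$ is also a uniform limit on $B_R$ of functions $V_h$, where $h\in\mathcal S$ is nonnegative and vanishes near $0$.*

*Proof.* Necessity follows from Lemmas 2.1 and 2.2. For sufficiency it is enough to prove the last assertion, since $h+\varepsilon\|\cdot\|^2\in\mathcal F$ for $\varepsilon>0$.

Replacing $W$ by $(W-\varepsilon)_+$, we may assume that $W=0$ on some ball $B_\rho$. Extend $W$ to $E$ by composing it with the radial retraction onto $B_R$. Then $0\le W\le m$ for some $m$, $W$ is nondecreasing along rays, and $W$ has a bounded nondecreasing modulus of continuity $\omega$ on $E$.

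**Step 1: a function that is convex along rays.** For $\|u\|=1$ and $r>0$ put
$$\lambda_u(r)=r\int_0^r\frac{W(su)}{s^2}\,ds,\qquad\text{so that}\qquad \lambda_u'(r)=\int_0^r\frac{W(su)}{s^2}\,ds+\frac{W(ru)}r .$$
Then $r\lambda_u'(r)-\lambda_u(r)=W(ru)$ and $0\le\lambda_u'\le m/\rho$. For $r_1<r_2$, the monotonicity of $W$ gives
$$\lambda_u'(r_2)-\lambda_u'(r_1)\ge\frac{W(r_2u)-W(r_1u)}{r_2}\ge0.$$
Thus $\lambda_u$ is convex. Define $\Lambda(ru)=\lambda_u(r)$ and $\Lambda(0)=0$. Then
$$\Lambda(ax)=a\int_0^aW(tx)\,t^{-2}\,dt,\qquad a>0.\tag{3.1}$$

**Step 2: convexification.** For $M>0$ define
$$k_M(x)=\sup_{r>0,\ \|u\|=1}\big\{(M+\lambda_u'(r))\langle j(u),x\rangle-W(ru)\big\}.$$
This function is convex and Lipschitz, and $k_M(0)=0$. Let $x=sv$ with $\|v\|=1$ and $s>0$. The choice $(r,u)=(s,v)$ shows that $k_M(x)\ge M\|x\|+\Lambda(x)$.

For arbitrary $(r,u)$ put $d=\|u-v\|$. By (2.1) and the convexity of $\lambda_u$, the expression in braces is at most
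$$Ms-2Ms\,\delta(d)+s\lambda_u'(r)-W(ru)\le Ms-2Ms\,\delta(d)+\lambda_u(s).$$
Moreover, $\lambda_u(s)\le\lambda_v(s)+s\rho^{-1}\omega(sd)$. Hence, on $B_{2R}$,
$$0\le k_M-M\|\cdot\|-\Lambda\le2R\sup_{0\le d\le2}\big\{\rho^{-1}\omega(2Rd)-2M\delta(d)\big\}.$$
The right-hand side tends to $0$ as $M\to\infty$, by uniform convexity.

Given $\sigma>0$, take $M$ large and apply Lemma 2.3 to $(k_M-\sigma/3)_+$ with error $\sigma/3$. We obtain a nonnegative $h\in\mathcal S$ that vanishes near $0$ and satisfies
$$\big|\,h-M\|\cdot\|-\Lambda\,\big|\le\sigma\quad\text{on }B_{2R}.\tag{3.2}$$

**Step 3: recovery of $W$.** Let $0<\tau<1$ and $x\in B_R$. By (3.1) and the monotonicity of $W$,
$$\Lambda((1+\tau)x)-(1+\tau)\Lambda(x)\le\tau W((1+\tau)x),$$
$$(1-\tau)\Lambda(x)-\Lambda((1-\tau)x)\ge\tau W((1-\tau)x).$$
The term $M\|\cdot\|$ cancels in both quotients of (2.6). Therefore (3.2) yields
$$W((1-\tau)x)-\frac{2\sigma}\tau\le V_h(x)\le W((1+\tau)x)+\frac{3\sigma}\tau .$$
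Thus $|V_h-W|\le\omega(\tau R)+3\sigma/\tau$ on $B_R$. Choosing first $\tau$ and then $\sigma$ small completes the proof. □

We can now prove the converse theorem for negative $\eta$.

**Theorem 3.4.** *Assume (A1) and (A2). The following are equivalent.*

*(a) $T$ is well posed and $T\in\mathcal D_-$.*

*(b) Condition (U) holds, and the restriction of $T$ to $C\cap(q+B_r)$ belongs to $\mathcal D_-$ for some $r>0$.*

*If (A3) also holds, then well-posedness is automatic, and (U) may be replaced in (b) by the convergence of every anchored orbit to $q$.*

*Proof.* Let $q=0$, and choose $R$ with $C\cup T(C)\subset B_R$. For normalized $k\in\mathcal S$ write $\Delta_k(x)=V_k(x)-V_k(Tx)$. By (2.4), $T\in\mathcal D_-$ means that $\Delta_f(x)\ge\mu D_f(x,Tx)$ on $C$ for some $f\in\mathcal F$ and $\mu>0$.

Assume (a). The local statement in (b) is immediate. By well-posedness and (2.2), $\beta=\inf_{K_\rho}\Delta_f>0$. Choose $\varepsilon$ so that $V_f$ varies by at most $\beta/2$ between points of $B_R$ at distance at most $\varepsilon$. By (2.5), $V_f$ drops by at least $\beta/2$ at each step of a chain as in (U). Since $V_f$ is bounded on $C$, such chains have bounded length, which proves (U). Similarly, an anchored orbit satisfies
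$$V_f(x_{n+1})\le V_f(x_n)-\mu D_f(x_n,Tx_n).$$
Hence $x_n-Tx_n\to0$, and so $x_n\to0$.

Now assume (b). Applying (U) to constant chains shows that $T$ is well posed. Take a normalized $g\in\mathcal F$ and $\mu>0$ with
$$\Delta_g(x)\ge\mu D_g(x,Tx),\qquad x\in C\cap B_r.\tag{3.3}$$
By Lemma 2.2, we can choose $c,\rho>0$ with
$$B_\rho\subset\Omega:=\{V_g\le c\}\subset B_r .$$
By (3.3), $T$ maps $C\cap\Omega$ into $\Omega$. Also $V_g(Tx)\le V_g(x)\to0$ as $x\to0$, so $T$ is continuous at $0$. Lemma 2.4 gives
$$\Delta_{g_c}=\Delta_g\ \text{ on }C\cap\Omega,\qquad \Delta_{g_c}\ge0\ \text{ on }C.\tag{3.4}$$

**Step 1: a Lyapunov function that is monotone along rays.** Let $N$ and $\varepsilon$ be given by (U) for this $\rho$. For $x\in E$ define
$$W_0(x)=\sup\Big\{n-\frac N\varepsilon\sum_{i=1}^n\operatorname{dist}(x_i,[0,y_{i-1}])\Big\}.$$
The supremum is over $n\ge0$ and $x_1,\dots,x_n\in K_\rho$, where $y_0=x$ and $y_i=Tx_i$ for $i\ge1$.

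By (U), each of $\lfloor n/N\rfloor$ disjoint blocks of $N$ consecutive points contributes a distance greater than $\varepsilon$. Hence $0\le W_0\le N$. The point $x$ enters only through $\operatorname{dist}(x_1,[0,x])$, so $W_0$ is Lipschitz and nondecreasing along rays. If $x\in K_\rho$, we may place $x$ at the front of any list used for $W_0(Tx)$, at no cost. Thus
$$W_0(x)\ge1+W_0(Tx),\qquad x\in K_\rho .$$
Apply Theorem 3.3 to $W_0-W_0(0)$ with error $1/4$. This gives a nonnegative $h\in\mathcal S$, vanishing near $0$, with
$$\Delta_h\ge\tfrac12\quad\text{on }K_\rho.\tag{3.5}$$

**Step 2: gluing.** By continuity of $T$ at $0$, there is $\rho'\in(0,\rho)$ such that $h$ and $\nabla h$ vanish at $x$ and at $Tx$ whenever $x\in C\cap B_{\rho'}$. Let $b$ bound $|\Delta_h|$ and $|\Delta_g|$ on $C$. For $\theta>0$ put
$$f=g_c+\theta h+\theta^2g\in\mathcal F.$$
We distinguish three cases for $x\in C$.

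*Case 1: $\|x\|\le\rho'$.* At $x$ and $Tx$, the function $f$ and its gradient agree with those of $(1+\theta^2)g$. Hence $\Delta_f(x)\ge\mu D_f(x,Tx)$ by (3.3).

*Case 2: $\rho'<\|x\|<\rho$.* By (3.3), (3.4), (2.2) and well-posedness, $\Delta_{g_c}\ge\beta$ on this set for some $\beta>0$. Hence $\Delta_f(x)\ge\beta-(\theta+\theta^2)b$.

*Case 3: $\|x\|\ge\rho$.* By (3.4) and (3.5), $\Delta_f(x)\ge\theta/2-\theta^2b$.

For small $\theta$, therefore,
$$\inf_{C\setminus B_{\rho'}}\Delta_f>0.\tag{3.6}$$
Since $D_f(x,Tx)$ is bounded on $C$, Case 1 and (3.6) give $\Delta_f(x)\ge\mu'D_f(x,Tx)$ on $C$ for some $\mu'>0$. This proves (a).

Finally, assume (A3). We have seen that (a) implies the convergence of anchored orbits, so it remains to show that this convergence implies (U). If (U) fails for some $\rho$, then for every $k$ there are $x_1^k,\dots,x_k^k\in K_\rho$ with $\operatorname{dist}(x^k_{i+1},[0,Tx_i^k])\le1/k$. For each $i\ge2$, the sequence $\{x_i^k\}_k$ approaches the compact set $[0,1]\cdot\overline{T(C)}$. A diagonal argument and the continuity of $T$ give an anchored orbit contained in $K_\rho$, which cannot converge to $0$. □

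**Corollary 3.5.** *Assume (A1)–(A4), and suppose that the spectral radius of $T'(q)$ is not $1$. The following are equivalent.*

*(a) $T\in\mathcal D_-$.*

*(b) Every anchored orbit converges to $q$.*

*(c) There are $f\in\mathcal F$ and $\kappa<1$ with $D_f(q,Tx)\le\kappa D_f(q,x)$ for all $x\in C$.*

*These conditions force the spectral radius to be less than $1$.*

*Proof.* Let $q=0$, let $L=T'(0)$, and let $r(L)$ be its spectral radius. Theorem 3.4 gives (a)⇒(b), and Lemma 2.2 gives (c)⇒(b). Assume (b).

Suppose first that $r(L)>1$. Since $L$ is compact, $E$ splits into closed invariant subspaces $E_1\oplus E_2$, where $E_1\ne\{0\}$ corresponds to the eigenvalues of modulus greater than $1$. There are numbers $a>b>1$ and equivalent norms on the two subspaces with $|Lx_1|\ge a|x_1|$ and $|Lx_2|\le b|x_2|$. Put $|x|=\max\{|x_1|,|x_2|\}$.

If $\rho$ is small and $|x_2|\le|x_1|=\rho$, then $|(Tx)_1|>\max\{\rho,|(Tx)_2|\}$. Iterating $x\mapsto\rho\,Tx/|Tx|$ therefore produces an anchored orbit with $|x_n|=\rho$ for all $n$. This contradicts (b), so $r(L)<1$.

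Choose $r(L)<a<b<1$ and put
$$g(x)=\sum_{n\ge0}a^{-2n}\|L^nx\|^2 .$$
This series and the series of gradients converge uniformly on bounded sets, so $g\in\mathcal F$. Moreover, $|\cdot|=g^{1/2}$ is an equivalent norm with $|Lx|\le a|x|$, and $V_g=g$. Near $0$ we have $|Tx|\le b|x|$, whence
$$\Delta_g(x)\ge(1-b^2)|x|^2,\qquad D_g(x,Tx)\le(|x|+|Tx|)^2\le4|x|^2.$$
Thus (3.3) holds, and Theorem 3.4 gives (a). The function $f$ built in its proof satisfies $V_f(Tx)\le b^2V_f(x)$ on $C\cap B_{\rho'}$. Together with (3.6) and the boundedness of $V_f$ on $C$, this gives (c). □

The next corollary places the value $\eta=0$ in the closure of $\mathcal D_-$.

**Corollary 3.6.** *Assume (A1)–(A4). If $T\in\mathcal D_0$, then $T_t=q+t(T-q)$ belongs to $\mathcal D_-$ for every $t\in(0,1)$.*

*Proof.* Let $q=0$, and let $f$ satisfy (2.4) with $\eta=0$. By (2.5), an anchored orbit of $T_t$ satisfies
$$V_f(x_{n+1})\le V_f(tTx_n)\le V_f(x_n)-D_f(tTx_n,Tx_n).$$
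Hence $Tx_n\to0$, and so $x_n\to0$. In particular, $F(T_t)=\{0\}$. If $r(T'(0))>1$, the last assertion of Corollary 3.5 would fail for $T_t$ with $t$ close to $1$. Thus $r(tT'(0))<1$ for every $t<1$, and Corollary 3.5 applies to $T_t$. □

For positive $\eta$, the criterion involves no iteration.

**Theorem 3.7.** *Assume (A1)–(A4), and suppose that $T'(q)$ has no eigenvalue in $[1,\infty)$. The following are equivalent.*

*(a) $T\in\mathcal D_\eta$ for some $\eta<1$.*

*(b) $T\in\mathcal D_\eta$ for every $\eta\in(0,1)$.*

*(c) $T$ satisfies the Leray–Schauder condition: $Tx-q\ne\lambda(x-q)$ for all $x\in C\setminus\{q\}$ and $\lambda>1$.*

*In (b) one can take $f=\|\cdot-q\|^p/p$ with $p>1$ sufficiently close to $1$.*

*Proof.* Let $q=0$. Clearly (b) implies (a). If $Tx=\lambda x$ with $x\ne0$ and $\lambda>1$, then the left-hand side of (1.1) is negative, by strict monotonicity of $\nabla f$. Hence (a) implies (c).

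Assume (c). We claim that there are $b>1$ and $c\in(0,1]$ with
$$\|Tx\|\le b\|x\|,\qquad\operatorname{dist}(x,[0,Tx])\ge c\|x\|,\qquad x\in C.\tag{3.7}$$
The first bound follows from (A2) and (A4). If the second fails, there are $x_n\ne0$ and $t_n\in[0,1]$ with $t_n\to t$ and $\|x_n-t_nTx_n\|=o(\|x_n\|)$.

If $\inf\|x_n\|>0$, compactness gives a point $x\ne0$ with $x=tTx$, contrary to (c) or (A2). Otherwise we may assume that $x_n\to0$. Then $u_n=x_n/\|x_n\|$ satisfies $u_n-t_nT'(0)u_n\to0$. Compactness of $T'(0)$ gives a unit vector $u$ with $u=tT'(0)u$, which is excluded. This proves (3.7).

Fix $\eta\in(0,1)$ and let $f=\|\cdot\|^p/p$, so that $V_f=(1-1/p)\|\cdot\|^p$. Inequality (2.4) is trivial if $\|Tx\|\le\|x\|$. Otherwise, by homogeneity of $f$, we may rescale the pair $(x,Tx)$ to $(u,sv)$, where $u,v$ are unit vectors and $1<s\le b$. By (3.7), $\|u-v\|\ge c$. Young's inequality and (2.1) give
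$$D_f(u,sv)=\frac1p+\Big(1-\frac1p\Big)s^p-s^{p-1}\langle j(v),u\rangle\ge s^{p-1}\big(1-\langle j(v),u\rangle\big)\ge2\delta(c).$$
On the other hand, $V_f(sv)-V_f(u)\le(1-1/p)(b^p-1)$. This is at most $2\eta\,\delta(c)$ for $p$ close to $1$. □

No such collapse occurs in the range $\eta\le0$ used in [12].

**Theorem 3.8.** *Let $\dim E\ge2$ and $\eta_1<\eta_2\le0$. There is a smooth mapping $T:C\to C$ satisfying (A1)–(A4) such that*
$$T\in\mathcal D_{\eta_2}\setminus\mathcal D_{\eta_1}.$$
*Moreover, no convex function $\phi\ge0$ vanishing only at $q$ satisfies $\phi\circ T\le\phi$ on $C$. In particular, $T$ is not quasi-nonexpansive for any norm.*

*Proof.* The classes increase with $\eta$, so we may assume that $\eta_2<0$. Put $M=-\eta_2$, and choose $M<w<m<-\eta_1$. First let $E=\mathbb R^2$, and set
$$\lambda=1+\frac1m,\qquad y_\pm=(1,\pm1),\qquad x_\pm=\lambda^{-1}\big(1,\pm\tfrac12\big).$$
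We shall construct $T$ with
$$F(T)=\{0\},\qquad Tx_\pm=y_\pm,\qquad Ty_\pm=0.\tag{3.8}$$

**Step 1: consequences of (3.8).** Suppose that a normalized $f\in\mathcal F$ satisfies (2.4) with $\eta=\eta_1$. Let $b=\max f(y_\pm)>0$; by symmetry, say $b=f(y_+)$. Since $\lambda x_+\in[y_-,y_+]$, inequality (2.6) with $\tau=1/m$ gives $V_f(x_+)\le mb$. Applying (2.4) at $y_+$ and at $x_+$, we obtain
$$-\eta_1b=-\eta_1D_f(y_+,0)\le V_f(y_+)\le V_f(x_+)\le mb,$$
a contradiction. Likewise, a function $\phi$ as in the statement would satisfy
$$0<\max\phi(y_\pm)\le\max\phi(x_\pm)\le\lambda^{-1}\max\phi(y_\pm),$$
which is impossible.

**Step 2: the function $f$.** Put $d=1/(M+1)$, and consider the affine functions
$$\ell(s,t)=(1+w)s-w,\qquad a_\pm(s,t)=1-\lambda(3+d)s\pm4\lambda t .$$
We have $\ell(x_\pm)=(m-w)/(m+1)>0$ and $\ell(y_\pm)=1$. Also
$$a_\pm(x_\pm)=-d,\qquad a_\pm(y_\pm)=A:=1+\lambda(1-d)>0,$$
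while $a_\mp(x_\pm)<0$ and $a_\mp(y_\pm)<0$.

Choose $\varepsilon>0$ with $w-\varepsilon>M(1+\varepsilon A)$, and let
$$f_0=\max\{0,\ \ell,\ \ell+\varepsilon a_+,\ \ell+\varepsilon a_-\}.$$
Then $f_0=0$ near $0$, $f_0=\ell$ near $x_\pm$, and $f_0=\ell+\varepsilon a_\pm$ near $y_\pm$. Consequently
$$V_{f_0}(x_\pm)=w,\qquad V_{f_0}(y_\pm)=w-\varepsilon,$$
$$D_{f_0}(x_\pm,y_\pm)=\varepsilon d,\qquad D_{f_0}(y_\pm,0)=1+\varepsilon A.$$
Hence the strict inequality
$$V_f(y)+MD_f(x,y)<V_f(x)\tag{3.9}$$
holds for $f=f_0$ and the four pairs $(x,y)=(x_\pm,y_\pm)$ and $(y_\pm,0)$.

Mollify $f_0$ with an even kernel of small support, which does not change it near these five points, and add a small positive multiple of the squared Euclidean norm. We obtain a normalized smooth $f\in\mathcal F$ for which $\nabla f$ is a diffeomorphism and the four strict inequalities persist.

**Step 3: the mapping $T$.** Let $\kappa=M/(M+1)$. By (2.5), inequality (3.9) holds for every pair $(x,\kappa x)$ with $x\ne0$. In terms of $\zeta=\nabla f(y)$, its left-hand side equals
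$$(1+M)f^*(\zeta)-M\langle\zeta,x\rangle+Mf(x),$$
which is convex in $\zeta$.

Denote the four pairs by $(p_i,p_i')$. Choose smooth functions $\chi_i:\mathbb R^2\to[0,1]$ with $\chi_i(p_i)=1$ and with disjoint compact supports avoiding $0$. Take the supports so small that (3.9) holds for $(x,p_i')$ whenever $x\in\operatorname{supp}\chi_i$. Define
$$Tx=\nabla f^*\Big(\sum_i\chi_i(x)\nabla f(p_i')+\Big(1-\sum_i\chi_i(x)\Big)\nabla f(\kappa x)\Big).$$
By convexity, (3.9) holds for $(x,Tx)$ whenever $x\ne0$. Thus $T$ satisfies (3.8), and it satisfies (2.4) with $\eta=-M$. Since $T=\kappa I$ outside a compact set, $T$ maps a large closed disc $C_0$ into itself.

For general $E$, let $P$ be a bounded projection onto a plane. Use the mapping $TP$ on $\{x:Px\in C_0,\ \|x-Px\|\le1\}$ and the function $f(Px)+\|x-Px\|^{1+M}$. Inequality (2.4) splits into two parts, and the second part holds with equality. Step 1 is unchanged. □

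We turn to nonisolated fixed points. Let $E=Y\times Z$ be a product of nonzero finite-dimensional Euclidean spaces. Let $T$ be $C^\infty$ near $0$, with
$$T(y,0)=(y,0),\qquad T'(y,0)=\begin{pmatrix}I&G(y)\\0&L(y)\end{pmatrix},\qquad r(L(0))<1.\tag{3.10}$$
Put $B(y)=G(y)(I-L(y))^{-1}$ for $y$ near $0$. We call $f\in\mathcal F$ *regular* if it is $C^\infty$ with positive definite Hessian.

**Theorem 3.9.** *Under (3.10), the following are equivalent.*

*(a) On some closed convex neighbourhood of $0$, $T$ satisfies (1.1) for a regular $f$ and some $\eta<1$.*

*(b) The same holds with some $\eta<0$.*

*(c) There is a $C^\infty$ function $h$ near $0\in Y$, with positive definite Hessian, such that $y\mapsto\nabla^2h(y)B(y)z$ is a gradient field for every $z\in Z$.*

*In particular, these conditions always hold if $\dim Y=1$.*

*Proof.* Clearly (b) implies (a). Assume (a). For $x=(y,z)$ write $\nabla f(x)-\nabla f(Tx)=(\xi,\zeta)$. There is $r>0$ such that, for all $x$ near $0$, every point $(\bar y,0)$ with $|\bar y-y|\le r$ is a fixed point in the given neighbourhood. By (1.1), $\langle\xi,y-\bar y\rangle+\langle\zeta,z\rangle\ge0$ for all such $\bar y$. Hence
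$$r|\xi|\le|\zeta|\,|z|=o(|z|)\qquad(z\to0).\tag{3.11}$$
Differentiating $\xi$ in $z$ at $z=0$ gives $f_{yz}(I-L)=f_{yy}G$ at $(y,0)$, that is, $f_{yz}=f_{yy}B$. With $h=f(\cdot,0)$, this says
$$\nabla^2h(y)B(y)z=\nabla_y\langle\nabla_zf(y,0),z\rangle,$$
which proves (c).

Assume (c). Choose the inner product of $Z$ so that $\|L(0)\|<\kappa$ for some $\kappa<1$. Write $Tx=(y',z')$. Near $0$ we have $|z'|\le\kappa|z|$ and $|y'-y|=O(|z|)$. In particular, the fixed points near $0$ are exactly the points $(y,0)$.

Applying (c) to a basis of $Z$, we find a smooth $Z$-valued function $b$ with $\nabla_y\langle b(y),z\rangle=\nabla^2h(y)B(y)z$. Put
$$f_0(y,z)=h(y)+\langle b(y),z\rangle,\qquad f=f_0+M|z|^2 .$$
By the preceding computation, the $Y$-component of $\nabla f_0(x)-\nabla f_0(Tx)$ is $O(|z|^2)$. Its $Z$-component is $O(|z|)$, and $D_{f_0}(x,Tx)=O(|z|^2)$. Let $\eta=-(1-\kappa^2)/8$. There is then a constant $c$ such that, for $x$ and $q\in F(T)$ near $0$,
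$$\langle\nabla f_0(x)-\nabla f_0(Tx),x-q\rangle-(1-\eta)D_{f_0}(x,Tx)\ge-c|z|^2 .$$
The same expression for the function $M|z|^2$ equals
$$M\big(|z|^2-|z'|^2+\eta|z-z'|^2\big)\ge\tfrac12M(1-\kappa^2)|z|^2 .$$
For large $M$, therefore, (1.1) holds near $0$, and $\nabla^2f(0)$ is positive definite.

It remains to extend $f$. Let $Q$ be its second-order Taylor polynomial at $0$, and let $\chi$ be a smooth compactly supported function equal to $1$ near $0$. The Hessian of $Q+\chi(\cdot/r)(f-Q)$ is within $O(r)$ of $\nabla^2f(0)$ everywhere. For small $r$ this function is regular and agrees with $f$ near $0$, which proves (b). □

For $\dim Y=2$ the obstruction does occur, and it persists when $f$ is not regular.

**Example 3.10.** Let $R_z$ be the rotation of $\mathbb R^2$ through the angle $z$. On the cylinder $C=\{|y|\le2r,\ |z|\le2r\}\subset\mathbb R^2\times\mathbb R$, where $r>0$ is arbitrary, define
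$$T(y,z)=(R_zy,\ z/2).$$
The analytic diffeomorphism $(y,z)\mapsto(R_{2z}y,z)$ of $C$ fixes $F(T)$ pointwise and conjugates $T$ to the firmly nonexpansive linear mapping $(y,z)\mapsto(y,z/2)$. Nevertheless, *$T$ satisfies (1.1) for no differentiable strictly convex $f:\mathbb R^3\to\mathbb R$ and no $\eta<1$.*

Indeed, such an $f$ would be $C^1$. The proof of (3.11) then gives
$$\nabla_yf(y,z)-\nabla_yf(R_zy,z/2)=o(z)\qquad\text{uniformly for }|y|=r.$$
Integrate this field around the circle $y(\theta)=r(\cos\theta,\sin\theta)$. The first term is a gradient and contributes $0$. In the second term, substitute $\theta\mapsto\theta-z$ and use $R_{-z}\dot y=(\cos z)\dot y+(\sin z)y$. We obtain
$$\sin z\int_0^{2\pi}\langle\nabla_yf(y(\theta),z/2),\,y(\theta)\rangle\,d\theta=o(z).$$
Hence $\int_0^{2\pi}\langle\nabla_yf(y(\theta),0),y(\theta)\rangle\,d\theta=0$. This is impossible, because $\langle\nabla_yf(y,0)-\nabla_yf(-y,0),y\rangle>0$ for $y\ne0$.

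## 4. Discussion and Conclusion

**Table 1. Comparison of converse theorems**

| Result | Setting | Object constructed | Criterion |
|---|---|---|---|
| Bessaga [5] | self-mapping of a set | complete metric making $T$ a contraction | each $T^n$ has a unique fixed point |
| Meyers [16] | continuous self-mapping of a complete metric space | equivalent complete metric making $T$ a contraction | orbits converge to $q$, uniformly near $q$ |
| Corollary 3.5 | (A1)–(A4), $r(T'(q))\ne1$ | $f\in\mathcal F$, some $\eta<0$ | anchored orbits converge to $q$ |
| Theorem 3.7 | (A1)–(A4), no eigenvalue in $[1,\infty)$ | $f\in\mathcal F$, any $\eta\in(0,1)$ | Leray–Schauder condition |
| Theorem 3.9 | (3.10), local, finite dimension | regular $f$, some $\eta<0$ | integrability condition |

**Discussion.** Passing from a general metric to a Bregman distance replaces the Picard orbits in Meyers's theorem by the anchored orbits (1.2). The resulting class is larger than the one obtained from norms: by Theorem 3.8, it contains mappings with no convex Lyapunov function at all. The Bregman setting of [12] is therefore more general in a precise sense. Example 3.10 shows that, for larger fixed point sets, membership is not invariant even under analytic conjugacy.

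**Remark 4.1 (The local hypotheses cannot be omitted).** In both examples, $C$ is a closed disc about $0$ in the plane.

(i) On the disc of radius $2$, let
$$T(s,t)=4\max\{0,\min\{|t|,\,s-|t|\}\}\,(1,\operatorname{sgn}t).$$
This mapping is continuous and positively homogeneous, and it vanishes on its range. Hence every anchored orbit reaches $0$ in two steps. Every normalized $f\in\mathcal F$ satisfies $f(x)=\int_0^1V_f(\tau x)\tau^{-2}\,d\tau$, because $(f(\tau x)/\tau)'=V_f(\tau x)/\tau^2$. So $T\in\mathcal D_0$ would imply $f\circ T\le f$. Since $T(\tfrac12,\pm\tfrac14)=(1,\pm1)$, this is impossible by Step 1 of Theorem 3.8 with $\lambda=2$.

(ii) On the complex unit disc, $Tz=2ze^{i|z|^2}$ satisfies the Leray–Schauder condition, and $T'(0)=2I$. Suppose that (1.1) holds for some $f\in\mathcal F$ and $\eta<1$. Averaging over rotations, we may assume that $f=\phi(|z|)$, where $\phi'$ is continuous, $\phi'(0)=0$, and $\phi'(r)>0$ for $r>0$. Then (1.1) gives $\phi'(r)\ge\phi'(2r)\cos r^2$ for $0<r\le1$. Since $\prod_{n\ge0}\cos4^{-n}>0$, the numbers $\phi'(2^{-n})$ stay away from $0$, a contradiction.

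### Concluding Remark

For compact mappings with a unique interior fixed point and a nondegenerate derivative there, we have characterized the property of being Bregman demigeneralized without reference to any Legendre function. Among such mappings all positive values of $\eta$ are equivalent, while in dimension at least two all nonpositive values are distinct. The functions we construct depend on the fixed point, so the results delimit the reach of Bregman methods and do not supply a new algorithm. We have not obtained an exact criterion for an individual value $\eta\le0$, a description of the admissible local behaviour at degenerate fixed points, or a global counterpart of Theorem 3.9.
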